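# Polylogarithmic Regret for Convex Supply Networks with Perishable Stock and Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to operate a supply network when demand is unknown, unmet demand is lost, and only sales are observed. The network may have lead times, several suppliers, several echelons and shared capacities, and the product may perish. Optimal policies for such systems have no simple form, so learning algorithms are usually compared with a family of heuristics. We show that a short pilot phase followed by certainty equivalence has regret $O(\log^{11/2}T)$ against the optimal policy itself. The result covers every convex network that can fill a shelf and can be emptied and refilled in bounded time, under a regularity condition on demand. The constant has no explicit dependence on the dimension of the network or the lifetime of the product. We do not assume that the optimal policy is unique, continuous or mixing, or that the cost is strongly convex in the decisions.

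## 1 Introduction

Inventory control is a standard example of reinforcement learning with continuous states and restricted feedback. A store that runs out of stock does not learn how much more it could have sold, so its orders determine its data. In the repeated newsvendor problem this costs little. If the demand density is bounded below, logarithmic regret is achievable and optimal (Huh and Rusmevichientong, 2009; Besbes and Muharremoglu, 2013).

Most supply systems are much harder than the newsvendor. With a lead time, the optimal order depends on every outstanding order (Zipkin, 2008). With a perishable product, it depends on the age of every unit (Nahmias, 1975). A second supplier or an upstream warehouse adds further decisions, in which the cost may be flat.

Learning guarantees for these systems typically scale as $\sqrt T$ and compare the learner with the best member of a small policy family. That member may itself lose a constant per period against the optimal policy. This leaves a basic question: **can the optimal policy of a general lost-sales supply network be learned from sales data with polylogarithmic regret?**

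### 1.1 Contribution

We show that it can, for regular demand.

**Theorem 1 (Informal).** *Suppose a convex supply network feeds lost-sales stores with independent demands. Suppose each demand has a positive Lipschitz density up to the shelf capacity and sometimes exceeds that capacity. Then Algorithm 1 has polylogarithmic regret against the best policy that knows the demand distributions and observes all demand.*

After its pilot phase, the algorithm never explores. It estimates demand and runs the policy that is optimal for the estimate. The analysis has two main parts.

1. **Certainty equivalence is accurate to second order.** Such statements are usually proved by showing that the optimal policy varies smoothly with the model, which need not hold here. We use only convexity in decisions and demands jointly, together with the way a shelf responds to a small change in demand. A dyadic recursion then bounds the excess cost by $\log^2T$ times the sum of squared estimation errors. Only errors below the stock levels actually visited enter this sum (Proposition 7).

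2. **A near-optimal policy collects the data that the optimal policy needs.** Near-optimal policies may differ widely upstream, but they must put almost the same amounts on the shelves. We also show that one run of the optimal policy visits each range of stock levels about as often as expected, with constant probability (Lemma 9).

### 1.2 Related Work

**Learning with lead times.** For a single lost-sales store, Huh et al. (2009) obtain regret $O(T^{2/3})$ against the best base-stock policy. Zhang et al. (2020) improve this to $O(\sqrt T)$, and Agrawal and Jia (2022) make the dependence on the lead time linear. Lyu et al. (2024) treat capped base-stock policies, and Amiri et al. (2026) treat nonstationary demand. Chen et al. (2024) obtain $\widetilde O(L+\sqrt T)$ regret against the optimal policy when the lead time $L$ is $\Omega(\log T)$, where constant orders are nearly optimal. Han et al. (2026) give offline and online guarantees for censored multi-period problems. Our demand assumptions are stronger than those in much of this work. Without some regularity, $\sqrt T$ regret is unavoidable (Zhang et al., 2020).

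**Perishable products and networks.** Zhang et al. (2018) learn the best base-stock policy for a perishable product with zero lead time. Tang et al. (2024) learn the best dual-index policy for two suppliers. Bekci et al. (2023) study the distribution of a fixed initial stock to several stores. We know of no published polylogarithmic bound against the optimal policy for a general class of networks with lead times. Our store model permits early disposal, as in Chen et al. (2014). Obtaining convexity by allowing sales to be withheld is a classical device (Janakiraman and Roundy, 2004; Zipkin, 2008).

**Fast rates in adaptive control.** Mania et al. (2019) prove a quadratic cost gap for certainty equivalence in linear quadratic control. Wang et al. (2025) obtain polylogarithmic regret for parametric nonlinear systems whose optimal controller is smooth in the parameter and persistently exciting. We use their two-phase layout, in which brief exploration confines all later estimates to a small ball. Liu (2026) and Vignola et al. (2026) relate fast rates in linear systems to identifiability of the optimal controller. Our problem is nonparametric and has no such smoothness of the controller.

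**Techniques.** Convexity along quantile couplings is displacement convexity (McCann, 1997). Bartl and Wiesel (2023) study first-order sensitivity of multi-period problems under adapted couplings. Bounding a convex value function above by the cost of a perturbed plan goes back to Benveniste and Scheinkman (1979). Our recursion resembles the proof of the Rademacher–Menshov inequality, and Lemma 9 uses the moment argument of Kac and Khasminskii.

### 1.3 Notation

The Euclidean norm is $|\cdot|$. Inequalities, minima and maxima of vectors are coordinatewise. We drop the store index when an argument concerns one store. The horizon satisfies $T\ge4$, and $K=\lceil\log_2T\rceil$.

## 2 Problem Formulation

A network supplies $d$ stores. Its state $z_t$ lies in a compact convex set $\mathcal Z\ni0$ of any finite dimension. The feasible moves form a compact convex set $\mathcal K\subset\mathcal Z\times\mathcal Z$, and a move has a continuous convex cost $c$. A linear map $G:\mathcal Z\to[0,U]^d$ gives the deliveries, where $U$ is the shelf capacity. The product lasts $\ell\in\{1,2,\dots,\infty\}$ periods on the shelf.

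Period $t$ has three steps.

1. The delivery $Gz_t$ arrives and raises the stock to $I_t\in[0,U]^d$. The manager chooses $z_{t+1}$ with $(z_t,z_{t+1})\in\mathcal K$.
2. Demand $D_t\ge0$ occurs. The stores sell $S_t=\min(I_t,D_t)$, oldest units first.
3. The manager discards $O_t\ge0$, oldest units first. The discards must include all expired units and leave room for the next delivery.

The cost of the period is
$$
c(z_t,z_{t+1})+\sum_{i=1}^d\Big[h(I_{t,i}-S_{t,i})+\theta O_{t,i}-pS_{t,i}\Big],\tag{1}
$$
where $h,p>0$ and $\theta\ge0$. Charging $p$ per lost sale instead would add a term that does not depend on the policy.

For example, $z_t$ may list the amounts due from each supplier on each future date. It may also list the stocks and shipments of a serial, assembly or distribution network. Flow balance, bills of materials and shared capacities are all linear constraints.

It is convenient to count units cumulatively. Let $A_t$ be the deliveries through period $t$. Let $P_t$ and $X_t$ be the total amounts that have left the shelf after steps 2 and 3. Then
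$$
I_t=A_t-X_{t-1},\qquad S_t=P_t-X_{t-1},\qquad O_t=X_t-P_t,
$$
and step 3 requires
$$
L_t:=\max(A_{t+1-\ell},\,A_{t+1}-U)\le X_t\le A_t.
$$
We set $X_0=0$. For $j\le0$, $A_j$ is the part of the initial stock delivered by period $j$, and $A_{-\infty}=0$. Note that $I_t$ and $L_t$ are fixed before $D_t$ occurs.

The system state $\sigma_t$ consists of $z_t$ and the carried stock by age. These states form a convex set. The system starts in the empty state $\varnothing$, with $z=0$ and no stock.

The demands $D_{t,i}$ are independent across periods and stores, with unknown distribution functions $F_i$. The learner knows the rest of the model and observes sales only. Let $V_n(\sigma)$ be the least expected $n$-period cost from $\sigma$ among all nonanticipating policies that know $F$ and observe demand. We define
$$
\operatorname{Regret}(T)=\mathbb E[\text{learner's cost in periods }1,\dots,T]-V_T(\varnothing).
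$$

### 2.1 Certainty Equivalent Control

Costs and transitions depend on demand only through $\min(D_t,U)$. A model $\hat F=(\hat F_i)_{i\le d}$ therefore only needs to be specified on $[0,U]$.

Feasible state-action pairs form compact sets, and costs and transitions are continuous. Finite-horizon dynamic programming thus gives a Markov policy that is optimal from every state at every decision time (Bertsekas and Shreve, 1978, Chapter 8). Fix such an $n$-period policy for each model and call it $\pi_n(\hat F)$. Ties may be broken in any measurable way. Its excess cost under the true demand is
$$
R_n(\hat F)=\mathbb E[\text{cost of }\pi_n(\hat F)\text{ from }\varnothing]-V_n(\varnothing).
$$

### 2.2 Assumptions

The first assumption prevents an early mistake from being permanent.

**Assumption 1 (Bounded recovery time).** There is an integer $\Delta\ge1$ such that every $z'\in\mathcal Z$ can be reached from every $z\in\mathcal Z$ in exactly $\Delta$ feasible moves.

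For a single supplier, $\Delta$ is the lead time. A *reset* steers the network to $0$ in $\Delta$ periods while discarding all leftovers. It ends in $\varnothing$.

The second assumption makes a pilot experiment possible.

**Assumption 2 (Full delivery).** For each store $i$ there is $z\in\mathcal Z$ with $(Gz)_i=U$.

The last assumption concerns demand.

**Assumption 3 (Regular demand).** On $[0,U]$, each $F_i$ has an $M$-Lipschitz density $f_i$ with $0<\mu\le f_i\le M$. Moreover, $F_i(0)=0$ and $F_i(U)\le1-\mu$.

A density lower bound is the usual condition for fast rates in the newsvendor problem. The condition on $F_i(U)$ says that even a full shelf can sell out.

Throughout, $C,C_0,C_1,\dots$ denote constants that are polynomial in
$$
d,\ \Delta,\ U,\ U^{-1},\ M,\ \mu^{-1},\ h,\ h^{-1},\ p,\ \theta,\ \max|c|.
$$
The value of $C$ may change from line to line.

## 3 Fast Learning

The first phase estimates each density to accuracy $\eta$. The second phase runs certainty equivalent policies on blocks of growing length.

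Estimates are computed store by store. Let $N(y)$ be the number of past periods with $I_t\ge y$, and let $\bar F(y)$ be the fraction of those periods with $S_t<y$. Given a pilot density estimate $f_0$, we seek
$$
\hat F(y)=\int_0^y(f_0+w),\qquad |w|\le\eta,\qquad |\hat F(y)-\bar F(y)|\le\sqrt{2K/N(y)}\ \text{ for }y\in\{\tfrac UT,\tfrac{2U}T,\dots,U\},\tag{2}
$$
where $w$ is constant on each grid cell. These are linear constraints, and we take the solution $w$ of least norm. If there is none, or the result is not a distribution function on $[0,U]$, we use any fixed model.

> **Algorithm 1: Pilot, then certainty equivalence**
>
> **Input:** horizon $T$, radius $\eta$, pilot size $n_{\rm p}$, bound $M$.
>
> 1. For each store, repeat $n_{\rm p}$ times: steer to a state that fills its shelf, and record its sales in that period. Then reset.
> 2. For each store, let $f_0$ be the histogram density estimate from these records, with $\lceil2MU/\eta\rceil$ equal bins on $[0,U)$.
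> 3. Set $n_0=1$. For epochs $k=0,1,\dots$, until period $T$:
>    - Compute $\hat F^{(k)}$ from (2).
>    - Repeat $1024K$ times: run $\pi_{n_k}(\hat F^{(k)})$ for a block of $n_k$ periods, then reset.
>    - Set $n_{k+1}=2n_k+\Delta$.

The algorithm solves $O(\log T)$ planning problems with known demand. These can be computationally hard, and our guarantee is statistical.

**Theorem 2.** *Under Assumptions 1–3 there is a constant $C_0$ with the following property. If*
$$
\eta\le\frac1{C_0K^{3/2}}\qquad\text{and}\qquad n_{\rm p}\ge\frac{C_0K}{\eta^3},
$$
*then Algorithm 1 satisfies*
$$
\operatorname{Regret}(T)\le C_0\,(K^5+n_{\rm p}).
$$

Taking the largest permitted radius and the smallest permitted pilot gives the announced rate.

**Corollary 3.** *With $\eta=1/(C_0K^{3/2})$ and $n_{\rm p}=\lceil C_0K/\eta^3\rceil$, Algorithm 1 has $\operatorname{Regret}(T)\le C\log^{11/2}T$.*

The full proof is in Appendix A.

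*Proof sketch.* After the pilot, every estimation error $\hat F-F$ is $2\eta$-Lipschitz. Suppose the blocks of one epoch have excess cost at most $\rho$. Their stock levels are then within $O(\sqrt\rho)$ of the optimal ones in $\ell^2$. The data therefore cover the levels that the optimal policy visits, up to short gaps that the Lipschitz bound bridges.

As a result, the squared errors of the next estimate sum to $O(K(1+\eta^2\rho))$ along an optimal block. By Proposition 7, the next epoch has excess cost $O(K^3(1+\eta^2\rho))$ per block. For our choice of $\eta$, the bound $\rho=O(K^3)$ propagates. There are $O(K^2)$ blocks. ∎

Some logarithmic growth is necessary. Take $d=\ell=1$, $c=0$, $\mathcal Z=[0,U]$, $\mathcal K=\mathcal Z^2$ and $Gz=z$, which is a newsvendor problem. Let demand be exponential with mean $\vartheta\in[1,2]$, and put $\gamma=\log(1+p/(h+\theta))$ and $U=2\gamma$. The expected period cost is uniformly strongly convex in $I_t$, with minimizer $\gamma\vartheta$. Under a smooth prior, the van Trees inequality (Gill and Levit, 1995) gives $\mathbb E(I_t-\gamma\vartheta)^2=\Omega(1/t)$. This recovers the known $\Omega(\log T)$ lower bound within our class. We do not claim that the exponent $11/2$ is optimal.

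## 4 Conclusion

Under regular demand, sales data suffice to learn the optimal policy of a convex supply network with polylogarithmic regret. The proof needs no description of that policy, so one argument covers lead times, perishability, multiple sources and multiple echelons.

Several questions remain open. One is the exact power of the logarithm. Another is whether Assumption 3 can be relaxed to allow vanishing densities or shelves that cannot sell out. Fixed ordering costs and a ban on early disposal can destroy convexity, and they are not covered. Neither is unknown dependence between the stores' demands.

## Appendix A. Proofs for Fast Learning

The distribution of demand above $U$ affects neither the learner nor $V_n$. We may therefore assume that each density continues at the constant value $f(U)$ until its mass is exhausted. Then $f$ is $M$-Lipschitz and lies in $[\mu,M]$ on its whole support. With $u_0=\mu/(2M)$,
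$$
\mathbb P(D_{t,i}>U+u_0)\ge\mu/2.\tag{3}
$$
Let $\mathcal F_t$ be generated by $D_1,\dots,D_t$. Every period cost is at most $C$ in absolute value.

### A.1 Results for Convex Networks

Fix a horizon $n$, an initial state and a nonnegative adapted demand process $W$. A *plan for $W$* is a process $a=(z_{t+1},P_t,X_t)_{t\le n}$ satisfying
$$
(z_t,z_{t+1})\in\mathcal K,\qquad X_{t-1}\le P_t\le X_t,\qquad L_t\le X_t\le A_t,\qquad P_t-X_{t-1}\le W_t.\tag{4}
$$
Here $z_{t+1}$ must be $\mathcal F_{t-1}$-measurable, and $P_t,X_t$ must be $\mathcal F_t$-measurable.

The constraints (4) are jointly convex in the plan, the initial state and $W$. The expected total cost $\Phi(a)$, computed from (1), is convex in the plan and initial state and does not involve $W$.

A plan may withhold sales. We call it *full* if $P_t=\min(A_t,X_{t-1}+W_t)$ for all $t$. Full plans for $D$ correspond to policies that observe demand. *Stage $t$* of a plan is the triple $(P_{t-1},X_{t-1},z_{t+1})$ of decisions made between $D_{t-1}$ and $D_t$. Stage $1$ is just $z_2$, and stage $n+1$ is $(P_n,X_n)$.

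**Lemma 4 (Withholding does not help).** *Let $a$ be a plan for $W$, and let $X_0\le\tilde X_0\le A_0$. Keep the network decisions of $a$ and set*
$$
\tilde P_t=\min(A_t,\tilde X_{t-1}+W_t),\qquad \tilde X_t=\max(\tilde P_t,X_t).
$$
*This defines a full plan $\tilde a$ with*
$$
\Phi(\tilde a)\le\Phi(a)-h\sum_{t,i}\mathbb E\big[\min(I_{t,i},W_{t,i})-S_{t,i}\big]+p\sum_i(\tilde X_{0,i}-X_{0,i}).
$$
*If $\tilde X_0=X_0$, the two plans agree until $a$ first withholds a sale.*

*Proof.* Feasibility and the last claim are immediate. Since $\tilde X_{t-1}\ge X_{t-1}$,
$$
\tilde P_t-P_t\ge\min(I_t,W_t)-S_t\ge0.
$$
The holding cost is $h(A_t-P_t)$, so this gives the stated saving. Next, $\tilde O_t=(X_t-\tilde P_t)^+\le O_t$. Finally,
$$
\sum_t\tilde S_t=\tilde X_n-\tilde X_0-\sum_t\tilde O_t\ge\sum_tS_t-(\tilde X_0-X_0).\qquad∎
$$

The cost may be flat in the network decisions, but it is curved in the stock levels.

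**Lemma 5 (Curvature at the shelf).** *Let $a,a'$ be full plans for $W$, with stock levels $I,I'$. Suppose $W_t=D_t$ for all $t$ in a deterministic set $\mathcal T$. Then there is a full plan $\tilde a$, starting from the midpoint of their initial states, with*
$$
\frac{h\mu}8\sum_{t\in\mathcal T}\mathbb E|I_t-I_t'|^2\le\frac{\Phi(a)+\Phi(a')}2-\Phi(\tilde a).
$$
*If $a$ and $a'$ share their initial state and their first $r$ stages, then $\tilde a$ shares them too.*

*Proof.* Apply Lemma 4 to $(a+a')/2$, with $\tilde X_0=X_0$. At each store, this plan withholds
$$
\min\Big(\frac{I_t+I'_t}2,W_t\Big)-\frac{\min(I_t,W_t)+\min(I'_t,W_t)}2\ge0.
$$
The function $y\mapsto\mathbb E\min(y,D_t)$ has second derivative $-f\le-\mu$ on $[0,U]$. For $t\in\mathcal T$, the withheld amount therefore has conditional mean at least $\mu(I_t-I'_t)^2/8$ given $\mathcal F_{t-1}$. ∎

**Lemma 6 (The initial state matters little).** *There is a number $\lambda$ such that $|V_n(\sigma)-n\lambda|\le C$ for all $n$ and $\sigma$. If two optimal $n$-period policies start from arbitrary states and face the same demands, their stock levels satisfy*
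$$
\sum_{t\le n}\mathbb E|I_t-I'_t|^2\le C_1.
$$

*Proof.* From $\sigma$, reset and then follow the optimal $n$-period policy for $\varnothing$ until time runs out. This adds at most $\Delta$ periods and drops at most $\Delta$, so $V_n(\sigma)\le V_n(\varnothing)+C$.

From $\varnothing$, steer to the network state of $\sigma$ while discarding all leftovers. Then imitate the optimal plan for $\sigma$ by Lemma 4 with $\tilde X_0=A_0$, which costs at most $pdU$ more. Thus $V_n(\varnothing)\le V_n(\sigma)+C$, and the oscillation of $V_n$ is at most $C$.

By dynamic programming, $\sup_\sigma V_n(\sigma)$ is subadditive in $n$ and $\inf_\sigma V_n(\sigma)$ is superadditive. Fekete's lemma gives a common limiting rate $\lambda$ with $\inf V_n\le n\lambda\le\sup V_n$. This proves the first claim. The second follows from Lemma 5, whose right side is at most the oscillation of $V_n$. ∎

### A.2 Accuracy of Certainty Equivalence

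For a model $\hat F$, define
$$
\varepsilon_i(y)=\max_{0\le y'\le y}|\hat F_i(y')-F_i(y')|,\qquad \varepsilon(I)=\big(\varepsilon_i(I_i)\big)_{i\le d}.
$$

**Proposition 7.** *Let each $\hat F_i$ be absolutely continuous on $[0,U]$, with $\hat F_i(0)=0$ and $|\hat F_i'-f_i|\le2\eta$ almost everywhere. Suppose $n\le2^K$ and $\eta\le1/(CK)$ for a large enough $C$. Then*
$$
R_n(\hat F)\le CK^2\sum_{t=1}^n\mathbb E|\varepsilon(I_t^\circ)|^2,
$$
*where $I^\circ_t$ is the stock level of $\pi_n(\hat F)$ under the true demand, started from $\varnothing$.*

We first couple the true and modelled demands. For each store, put
$$
\tau(y)=F^{-1}(\hat F(y))-y\quad(0\le y\le U),\qquad \tau(y)=\tau(U)\quad(y>U).
$$
Then $\tau(0)=0$, and on $[0,U]$,
$$
|\tau(y)|\le\frac{\varepsilon(y)}\mu,\qquad |\tau'(y)|=\left|\frac{\hat F'(y)}{f(y+\tau(y))}-1\right|\le\frac{2\eta+M|\tau(y)|}\mu\le C\eta.
$$
The condition on $\eta$ therefore ensures
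$$
K\operatorname{Lip}(\tau)\le\tfrac12,\qquad (K+1)\sup|\tau|\le u_0.\tag{5}
$$

Define $\hat D_t$ by $D_t=\hat D_t+\tau(\hat D_t)$. Its coordinates are independent. Each has distribution function $\hat F$ on $[0,U]$ and density at most $2M$.

For $1\le s\le n+1$, consider the hybrid demand process
$$
W^s=(D_1,\dots,D_{s-1},\hat D_s,\dots,\hat D_n).
$$
Let $a^s$ be the full plan obtained by running $\pi_n(\hat F)$ on $W^s$, and let $I^s$ be its stock levels. The actual plan is $a^\circ=a^{n+1}$. It shares its first $s$ stages with $a^s$.

For $s<u\le n+1$, write
$$
\mathcal E(s,u)=\sum_{s\le t<u}\mathbb E|\varepsilon(I^\circ_t)|^2,\qquad
\hat{\mathcal E}(s,u)=\sum_{s\le t<u}\mathbb E|\varepsilon(I^s_t)|^2.
$$
The next lemma adapts $a^s$ to perturbed demands without changing its deliveries. The resulting cost is almost affine in the perturbation.

**Lemma 8 (Tracking).** *Fix $s<u$ and put $W(\alpha)=W^s+\alpha(W^u-W^s)$. For $\alpha\in\{1,-K\}$ there is a full plan $b^\alpha$ for $W(\alpha)$ that shares its first $s$ stages with $a^s$, such that*
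$$
\Gamma(s,u):=\Phi(b^1)+\frac1K\Phi(b^{-K})-\Big(1+\frac1K\Big)\Phi(a^s)\le CK\hat{\mathcal E}(s,u).
$$
*The stock levels $I^b$ of $b^1$ satisfy $\sum_t\mathbb E|I^b_t-I^s_t|^2\le C\hat{\mathcal E}(s,u)$.*

*Proof.* All plans use the network decisions of $a^s$, so we can treat one store at a time. In this proof, $A,L,P,X,I,O$ refer to $a^s$. By (5), the map $y\mapsto y+\alpha\tau(y)$ fixes $0$ and has slope at least $1/2$. In particular $W(\alpha)\ge0$.

*Construction.* Put $e_{s-1}=0$, and for $t\ge s$ define the $\mathcal F_{t-1}$-measurable variables
$$
\beta_t=\frac{\varepsilon(I_t)}\mu\mathbf 1\{t<u\},\qquad e_t=\beta_t+e_{t-1}\mathbf 1\{D_{t-1}\le U+u_0\}.
$$
For $\alpha\in\{1,0,-K\}$, start from $X^\alpha_{s-1}=X_{s-1}$ and set
$$
P^\alpha_t=\min\big(A_t,X^\alpha_{t-1}+W_t(\alpha)\big),\qquad
X^\alpha_t=\begin{cases}X_t,&O_t>Ke_t,\\ \text{the projection of }P^\alpha_t+O_t\text{ onto }[L_t,A_t],&O_t\le Ke_t.\end{cases}
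$$
For $\alpha=0$ this reproduces $a^s$. If $D_t>U+u_0$, then $W_t(\alpha)\ge U$ by (5), and all three shelves sell out.

*First differences.* We claim that
$$
|X^\alpha_t-X_t|\le|P^\alpha_t-P_t|\le|\alpha|e_t\,\mathbf 1\{D_t\le U+u_0\}.\tag{6}
$$
The first inequality holds because projections are nonexpansive. For the second, observe that
$$
|\min(I_t,W_t(\alpha))-\min(I_t,\hat D_t)|\le|\alpha|\beta_t.
$$
This follows from the bound on $\tau$ when $\hat D_t\le I_t$, and from monotonicity of $y+\alpha\tau(y)$ when $\hat D_t>I_t$. By induction, $|X^\alpha_{t-1}-X_{t-1}|\le|\alpha|(e_t-\beta_t)$. Adding the two bounds proves (6).

If $O_t>Ke_t$, then (6) gives $P^\alpha_t\le X_t$. So both branches of the construction are feasible, and it defines full plans $b^\alpha$.

*Second differences.* For a quantity $Q^\alpha$, write $\nabla^2Q=Q^1+Q^{-K}/K-(1+1/K)Q^0$. This vanishes when $Q^\alpha$ is affine in $\alpha$. Put
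$$
\omega_t=\max(|\nabla^2P_t|,|\nabla^2X_t|),\qquad \omega_{s-1}=0.
$$
By (6), $\omega_t\le2e_t$, and $\omega_t=0$ if $D_t>U+u_0$.

Call period $t$ *critical* if $X_{t-1}+\hat D_t$ is within $2Ke_t$ of $A_t$ or of $L_t$. Given $\mathcal F_{t-1}$, this has probability at most $16MKe_t$. In a noncritical period there are three cases.

- Suppose $\hat D_t>I_t+2Ke_t$. The slope bound gives $W_t(\alpha)\ge I_t-|\alpha|\beta_t+Ke_t$. Hence $X^\alpha_{t-1}+W_t(\alpha)\ge A_t$, all three shelves sell out, and $\omega_t=0$.

- Suppose $\hat D_t<I_t-2Ke_t$ and $O_t>Ke_t$. No shelf sells out, so $\nabla^2P_t=\nabla^2X_{t-1}$. Also $\nabla^2X_t=0$.

- Suppose $\hat D_t<I_t-2Ke_t$ and $O_t\le Ke_t$. Again no shelf sells out. We have $P_t=X_{t-1}+\hat D_t\ge L_t-Ke_t$, so noncriticality forces $L_t+2Ke_t<P_t<A_t-2Ke_t$. By (6) the projection is inactive, and $\nabla^2X_t=\nabla^2P_t=\nabla^2X_{t-1}$.

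It follows that
$$
\omega_t\le\omega_{t-1}\mathbf 1\{D_t\le U+u_0\}+2e_t\mathbf 1\{t\text{ is critical}\}.
$$

*Summation.* By (3) and independence,
$$
\mathbb E\omega_t\le(1-\mu/2)\mathbb E\omega_{t-1}+32MK\,\mathbb Ee_t^2,\qquad
\|e_t\|_{L^2}\le\|\beta_t\|_{L^2}+\sqrt{1-\mu/2}\,\|e_{t-1}\|_{L^2}.
$$
Young's convolution inequality gives $\sum_t\mathbb Ee_t^2\le C\sum_t\mathbb E\beta_t^2$. Hence $\sum_t\mathbb E\omega_t\le CK\sum_t\mathbb E\beta_t^2$.

The store's cost in period $t$ is $h(A_t-P_t)+\theta(X_t-P_t)-p(P_t-X_{t-1})$. Its second difference is at most $C(\omega_t+\omega_{t-1})$. Summing over periods and stores bounds $\Gamma$. The last claim follows from $|I^b_t-I_t|=|X^1_{t-1}-X_{t-1}|\le e_t$. ∎

The plan $b^1$ depends on the unknown coupling, so the learner cannot run it. The following recursion transfers its guarantee to the feedback policy.

*Proof of Proposition 7.* For a process $W$ that equals $D$ before period $r$, let $v_r(W)$ be the infimum of $\Phi$ over plans for $W$ that share their first $r-1$ stages with $a^\circ$. By (4), $v_r$ is convex. By Lemma 4, the infimum may be restricted to full plans.

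Since $\pi_n(\hat F)$ is optimal for the model from every state,
$$
\Phi(a^s)=v_s(W^s).\tag{7}
$$
For $r\le s$, define
$$
R(r,s)=\Phi(a^s)-v_r(W^s)\ge0.
$$
Then $R(s,s)=0$ and $R(1,n+1)=R_n(\hat F)$.

*Step 1: a three-point inequality.* Let $r\le s<u$ and take $W(\alpha)$ and $b^\alpha$ from Lemma 8. Convexity at $\alpha=-K,0,1$ gives
$$
v_r(W^u)\ge\Big(1+\frac1K\Big)v_r(W^s)-\frac1Kv_r(W(-K)).
$$
Substitute $v_r(W^s)=\Phi(a^s)-R(r,s)$ and $v_r(W(-K))\le\Phi(b^{-K})$. We obtain
$$
\Phi(b^1)-v_r(W^u)\le\Big(1+\frac1K\Big)R(r,s)+\Gamma(s,u).\tag{8}
$$

*Step 2: passing to the actual stock levels.* The full plans $b^1$ and $a^u$ are both feasible in the problem defining $v_s(W^u)$. By (8) with $r=s$, the excess cost of $b^1$ in that problem is at most $\Gamma(s,u)$. The excess cost of $a^u$ is $R(s,u)$. Since $I^u_t=I^\circ_t$ for $t\le u$, Lemma 5 gives
$$
\sum_{s\le t<u}\mathbb E|I^b_t-I^\circ_t|^2\le C\big(\Gamma(s,u)+R(s,u)\big).
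$$
Each $\varepsilon_i$ is $2\eta$-Lipschitz. Together with both conclusions of Lemma 8, this yields
$$
\hat{\mathcal E}(s,u)\le2\mathcal E(s,u)+C\eta^2\big(K\hat{\mathcal E}(s,u)+R(s,u)\big).
$$
As $\eta\le1/(CK)$, we can absorb the term in $\hat{\mathcal E}$ on the right. Lemma 8 then gives
$$
\Gamma(s,u)\le CK\mathcal E(s,u)+\frac1KR(s,u).\tag{9}
$$

*Step 3: a single period.* Let $u=s+1$. The plan $b^1$ shares its first $s$ stages with $a^\circ$, so (7) gives $\Phi(a^{s+1})\le\Phi(b^1)$. By (8) with $r=s$, we get $R(s,s+1)\le\Gamma(s,s+1)$. Since $K\ge2$, (9) implies
$$
R(s,s+1)\le CK\mathcal E(s,s+1).
$$

*Step 4: recursion.* For $r<s<u$,
$$
R(r,u)=R(s,u)+v_s(W^u)-v_r(W^u),\qquad v_s(W^u)\le\Phi(b^1).
$$
So (8) and (9) imply
$$
R(r,u)\le\Big(1+\frac1K\Big)\big(R(r,s)+R(s,u)\big)+CK\mathcal E(s,u).
$$
Bisect $[1,n+1)$ repeatedly, down to single periods. The depth is at most $K$, and the intervals at each depth are disjoint. Therefore
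$$
R(1,n+1)\le\Big(1+\frac1K\Big)^K(K+1)\,CK\,\mathcal E(1,n+1)\le CK^2\mathcal E(1,n+1).\qquad∎
$$

### A.3 Data Collected by Near-Optimal Policies

Fix $n$ and a store. Let $I^*_t$ be its stock level under $\pi_n(F)$, started from $\varnothing$. For $0\le j\le J:=\lfloor\log_2n\rfloor$, define
$$
y_j=\max\Big\{y\in[0,U]:\sum_{t\le n}\mathbb P(I^*_t\ge y)\ge2^j\Big\}.
$$
The maximum exists by left continuity. These levels are deterministic and nonincreasing in $j$, and they satisfy
$$
\sum_{t\le n}\mathbb P(I^*_t>y_j)\le2^j.\tag{10}
$$

**Lemma 9 (Coverage).** *There is a constant $C_2$ with the following property. Suppose $R_n(\hat F)\le\rho$ with $\rho\ge1$, and put $\delta_j=C_2\sqrt{\rho/2^j}$. For each $j$, with probability at least $1/64$, a run of $\pi_n(\hat F)$ from $\varnothing$ has at least $2^j/8$ periods with $I_t\ge y_j-\delta_j$.*

*Proof.* Define the $1$-Lipschitz ramp $\phi(y)=\min\{(y-y_j+\delta_j)^+,\delta_j\}$, and let $H=\sum_{t\le n}\phi(I^*_t)^2$. For $C_2$ large enough,
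$$
\mathbb EH\ge2^j\delta_j^2=C_2^2\rho\ge C_1.
$$

Let $g_t(\sigma)$ be the expectation of $\sum_{s\ge t}\phi(I^*_s)^2$ when the optimal policy is in state $\sigma$ at time $t$. Apply Lemma 6 to the remaining horizon. For all $\sigma,\sigma'$ it gives
$$
g_t(\sigma)\le2g_t(\sigma')+2C_1.
$$
Averaging $\sigma'$ over the law of the optimal state at time $t$ yields $g_t(\sigma)\le2\mathbb EH+2C_1\le4\mathbb EH$. By the Markov property,
$$
\mathbb EH^2\le2\sum_t\mathbb E\big[\phi(I^*_t)^2g_t(\sigma^*_t)\big]\le8(\mathbb EH)^2.
$$
The Paley–Zygmund inequality now gives $H\ge2^j\delta_j^2/2$ with probability at least $1/32$.

Run $\pi_n(\hat F)$ on the same demands. Lemma 5 gives $\sum_t\mathbb E|I_t-I^*_t|^2\le4\rho/(h\mu)$. For $C_2$ large enough, Markov's inequality shows that $\sum_t|I_t-I^*_t|^2\le2^j\delta_j^2/8$ with probability at least $63/64$.

Both events hold with probability at least $1/64$. On their intersection, the triangle inequality in $\ell^2$ gives $\sum_t\phi(I_t)^2\ge2^j\delta_j^2/8$. The claim follows because $\phi\le\delta_j$ and $\phi$ vanishes below $y_j-\delta_j$. ∎

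### A.4 Proof of Theorem 2

The pilot lasts at most $Cn_{\rm p}$ periods. If it does not end by period $T$, the claim is immediate. We therefore assume $n_{\rm p}\le T$.

The schedule is deterministic. At most $K+1$ epochs begin by period $T$, and each of them has $n_k\le T$. Write $R_k=R_{n_k}(\hat F^{(k)})$ and $\rho=C_4K^3$, where $C_4\ge1$ is fixed below. No other constant depends on $C_4$ until that point.

**The good event.** We require three properties.

*(a) For every store, $\|f_0-f\|_\infty\le\eta$.* The bins have width between $\eta/C$ and $\eta/(2M)$, so the bias is at most $\eta/2$. By Bernstein's inequality, with probability at least $1-2e^{-2K}$ the random error in a given bin is at most
$$
C\sqrt{\frac K{n_{\rm p}\eta}}+\frac{CK}{n_{\rm p}\eta}\le\frac\eta2.
$$
There are at most $C/\eta\le CT$ bins in total. So (a) fails with probability at most $C/T$.

*(b) At all times, for every store and grid point, $|\bar F(y)-F(y)|\le\sqrt{2K/N(y)}$.* The event $I_t\ge y$ is determined before $D_t$, and on it $\mathbf 1\{S_t<y\}=\mathbf 1\{D_t<y\}$. The successive recorded indicators are thus independent Bernoulli variables with mean $F(y)$. By Hoeffding's inequality and a union bound over stores, grid points and sample counts, (b) fails with probability at most $2dT^2e^{-4K}\le C/T$.

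*(c) At the end of every completed epoch $k$ with $R_k\le\rho$, we have $N(y_j-\delta_j)\ge K2^j$ for every store and every $j$.* Here $y_j$ and $\delta_j$ are as in Lemma 9 with $n=n_k$. Given the past, the $1024K$ blocks of the epoch are independent and identically distributed. By a Chernoff bound, fewer than $8K$ of them satisfy the conclusion of Lemma 9 with probability at most $e^{-2K}$. So (c) fails with probability at most $d(K+1)^2e^{-2K}\le C/T$.

**Induction over epochs.** We show that (a)–(c) imply $R_k\le\rho$ for every epoch. This holds for $k=0$ because $n_0=1$, provided $C_4$ is large enough.

Under (a) and (b), the system (2) is feasible. Indeed, taking $w$ to be the cell averages of $f-f_0$ makes $\hat F$ equal to $F$ on the grid. Every solution has $|\hat F'-f|\le2\eta$, so it is a valid model and satisfies the hypotheses of Proposition 7. Rounding down to the grid and using that $N$ is nonincreasing, we also get
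$$
\varepsilon(y)\le2\sqrt{2K/N(y)}+2\eta U/T.\tag{11}
$$

Suppose $R_k\le\rho$. Fix the realized model $\hat F^{(k+1)}$, and let $\varepsilon$ be its error function. The expectations below refer to fresh demands.

Apply (11) at $(y_j-\delta_j)^+$, and use (c) and the Lipschitz property of $\varepsilon$. This gives
$$
\varepsilon(y_j)\le C2^{-j/2}+2\eta\delta_j\le C2^{-j/2}(1+\eta\sqrt\rho).
$$
Now split an optimal block of length $n_k$ according to its stock levels, using (10).

- The expected number of periods with $I^*_t>y_0$ is at most one, and $\varepsilon\le1$ there.
- For $j<J$, the expected number with $y_{j+1}<I^*_t\le y_j$ is at most $2^{j+1}$.
- The number with $I^*_t\le y_J$ is at most $n_k<2^{J+1}$.

Since $\varepsilon$ is nondecreasing, summing over these ranges and over stores gives
$$
\sum_{t\le n_k}\mathbb E|\varepsilon(I^*_t)|^2\le CK(1+\eta^2\rho).\tag{12}
$$

Consider the plan of length $n_{k+1}=2n_k+\Delta$ that runs $\pi_{n_k}(F)$, resets, and runs $\pi_{n_k}(F)$ again. Let $I^\dagger$ be its stock levels. By Lemma 6, its cost exceeds $V_{n_{k+1}}(\varnothing)$ by at most $C$. Let $I^\circ$ be the stock levels of $\pi_{n_{k+1}}(\hat F^{(k+1)})$ on the same demands. Lemma 5 gives
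$$
\sum_t\mathbb E|I^\circ_t-I^\dagger_t|^2\le C(R_{k+1}+1).
$$
Apply (12) to each of the two optimal runs, and use $\varepsilon\le1$ during the reset. We obtain
$$
\sum_t\mathbb E|\varepsilon(I^\circ_t)|^2\le CK(1+\eta^2\rho)+C\eta^2R_{k+1}.
$$
Proposition 7 then yields a constant $C_3$ such that
$$
R_{k+1}\le C_3K^3(1+\eta^2\rho)+C_3K^2\eta^2R_{k+1}.
$$
Choose $C_4\ge2C_3$, and choose $C_0$ so large that $C_3K^3\eta^2\le1/4$. Then
$$
R_{k+1}\le\frac\rho2+\frac\rho4+\frac{R_{k+1}}4,
$$
so $R_{k+1}\le\rho$. This completes the induction.

**Summing the costs.** We always have $R_k\le CT$, and the good event fails with probability at most $C/T$. Hence $\mathbb ER_k\le CK^3$.

Consider the first $r\le n_k$ periods of a block in epoch $k$. Given the past, the whole block has expected cost $V_{n_k}(\varnothing)+R_k$. By Lemma 6, its last $n_k-r$ periods have expected cost at least $(n_k-r)\lambda-C$. The first $r$ periods therefore have expected cost at most $r\lambda+R_k+C$. This covers the complete blocks and any block cut short at period $T$.

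Each pilot or reset period costs at most $\lambda+C$. There are at most $CK^2$ blocks and resets, so the learner's expected cost is at most
$$
T\lambda+Cn_{\rm p}+CK^5.
$$
Finally, $V_T(\varnothing)\ge T\lambda-C$ by Lemma 6. Enlarging $C_0$ if necessary gives
$$
\operatorname{Regret}(T)\le C_0(K^5+n_{\rm p}).\qquad∎
$$
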